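# HOW MANY BETTORS DOES A SEQUENTIAL TEST NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A min-test covers a null hypothesis by convex sets, runs one betting process against each, and rejects once all of them have won. We ask how many bettors this design needs in general. For i.i.d. data on $k$ letters, any null, and any nonrandomized level-$\alpha$ stopping rule with horizon $n$, we construct $\exp(O(n^2\log^2k/(\alpha\varepsilon^2)))$ bettors whose min-test has level $(1+\varepsilon)\alpha$ and rejects no later than the rule on every data sequence. This count is quasi-polynomial in $k$, whereas discretizing the null gives an exponential count. For $\alpha\le1/100$ and $k$ above a fixed power of $n/(\alpha\varepsilon)$, the exponent is optimal in all four parameters at once. We also consider testing problems solvable with $n$ draws at constant error. When $n,k$ are large and $k$ is polynomially above or below $n^2$, the worst-case number of bettors is $\exp(\Theta(\min\{n^2\log^2k,\ k\log n\}))$. With that many, $O(n)$ draws suffice. With a smaller constant in the exponent, some problem defeats every min-test with a fixed cover, at every sample size.

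## 1 INTRODUCTION

Testing by betting rejects a null when a gambler, offered bets that are fair or unfavorable under every null law, multiplies the initial capital by $1/\alpha$. Fairness is a linear condition on the law, so a gambler who bets on one draw at a time tests the convex hull of the null. Anonymous (2027) uses this for randomized smoothing. Each of three scalar robustness certificates fails on a convex set of score laws, and is tested by one bettor. The multiclass certificate fails on a nonconvex set. For it, that paper runs one bettor per rival class and waits until all have won. We call such a procedure a *min-test*.

That construction relies on a decomposition of the null supplied by the problem. Other nulls come with none. One example is the set of certifiable laws, which a futility rule must reject. Is the min-test a general method, and how many bettors does it take? One bettor per null law can reproduce a given test (Ramdas et al., 2020), but this family is usually uncountable. On $k$ letters, a net reduces it to $\exp(O(k\log n))$ bettors at horizon $n$ and fixed level. That is doubly exponential in the number of bits in an observation, such as a quantized softmax vector.

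We show that far fewer are needed on large alphabets. A bettor built for a reference law stays nearly fair under every law that gives nearly the same answers to the questions the test asks. If a null law answers some question differently, we correct the reference law using that question. Few corrections can occur, and the list of corrections names the bettor.

We make three contributions. (i) *Simulation*: on a finite alphabet, up to a horizon $n$, a cap $1/\alpha$ and a factor $1+\varepsilon$, every e-process is dominated by the minimum of quasi-polynomially many bettors (§ 4). (ii) *A matching lower bound*: for $\alpha\le1/100$ and large alphabets, our count has the optimal exponent in the horizon, alphabet size, level, slack and memory of the test (§ 5). (iii) *Testing problems*: we locate the worst-case number of bettors at which min-tests pass from powerless to sample-optimal up to constants, except when $k$ is close to $n^2$. We also show that convex covers characterize sample complexity on finite alphabets up to polynomial factors in that complexity and in $\log k$ (§ 6).

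## 2 RELATED WORK

**E-processes and supermartingales.** Ramdas et al. (2020) represent admissible e-processes, under a domination assumption, as infima of martingales indexed by the null laws. Koning & van Meer (2025) turn fixed-sample tests into sequential ones through conditional rejection probabilities. Ramdas et al. (2022) show that a single supermartingale can be powerless for a nonconvex null. Ram & Ramdas (2026) attain the optimal asymptotic growth rate by betting on blocks, in a coarser filtration. The min-test is the intersection–union test of Berger (1982), in the sequential form used by Anonymous (2027). To our knowledge, no earlier result gives a general bound on its size below that of a net.

**Covers and short descriptions.** Le Cam (1973) and Birgé (1984) build tests from convex covers. Corollary 7 is a converse to their method. Describing an object by a short list of corrections is an idea we borrow from mistake-bounded learning (Littlestone, 1988), graph containers (Kleitman & Winston, 1982) and multiplicative weights (Hardt & Rothblum, 2010). Counts of the form $k^{O(\log k)}$ arise for pairwise problems in Yannakakis (1991), Lipton et al. (2003) and Alon et al. (2013). Our corrections use the increments of an optimal-stopping value, with a tolerance that depends on their variance. The midpoint argument in our lower bounds is a variant of the hiding sets of Kaibel & Weltge (2015). The store-and-compare form of the hard test follows Diakonikolas et al. (2019).

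## 3 MIN-TESTS AS CONVEX COVERS

The draws $X_1,X_2,\dots$ are i.i.d., and the null $H$ is a set of laws for one draw. Logarithms are natural, $k\ge2$, and tests and stopping rules are nonrandomized. We write $c,C$ for positive absolute constants.

A *bettor* is a capital process
$$K_0=1,\qquad K_t=\prod_{s\le t}\{1+u_s(X_s)\},$$
where each *witness* $u_s\ge-1$ is a bounded function determined by $X_1,\dots,X_{s-1}$. It is *valid* on a set $\mathcal C$ of laws if $\mathbb E_Qu_s\le0$ for every $Q\in\mathcal C$ and every history.

A *min-test with $M$ bettors* consists of fixed *cells* $\mathcal C_1,\dots,\mathcal C_M$ covering $H$, and a bettor $K^j$ valid on each $\mathcal C_j$. At level $\alpha$ it rejects at
$$T_\alpha=\inf\Big\{t:\ \min_j\max_{s\le t}K^j_s\ge1/\alpha\Big\}.$$

**Proposition 1 (Validity and the midpoint obstruction).** *If $P$ lies in the convex hull of a cell, then $\mathbb P_P(T_\alpha<\infty)\le\alpha$. In particular, the min-test has level $\alpha$. If $H$ contains more than $M$ laws whose pairwise midpoints lie in a set $A$, then $\mathbb P_P(T_\alpha<\infty)\le\alpha$ for some $P\in A$.*

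*Proof.* By linearity, $K^j$ is a nonnegative supermartingale under each law in the hull of $\mathcal C_j$. Rejection requires it to reach $1/\alpha$, so Ville's inequality (Ville, 1939) gives the first claim. For the last claim, two of the laws share a cell, and we take their midpoint. □

On a finite alphabet, a nonnegative process starting at one that is a supermartingale under several laws with a common support is a valid bettor on that support. Our hard nulls in § 5 and § 6 have a common support, so those lower bounds also cover general test supermartingales.

**Multiclass certification.** With $L$ classes, hard labels and normalized radius $\rho$, the bad null of Anonymous (2027) is that $\Phi^{-1}(p_1)-\Phi^{-1}(p_j)\le2\rho$ for some $j\ne1$. Here $p_j$ is the probability of class $j$ and $\Phi$ is the normal CDF. The law with mass $\Phi(\rho)$ on class 1 and $\Phi(-\rho)$ on class $j$ is null. The midpoint of two such laws is certifiable. Hence the $L-1$ bettors used there are necessary.

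**E-processes and memory.** An *e-process for $H$ with horizon $n$* is a nonnegative adapted process with $\mathbb E_QE_\tau\le1$ for all $Q\in H$ and all stopping times $\tau\le n$. A stopping rule $T$ with $\sup_{Q\in H}\mathbb P_Q(T\le n)\le\alpha$ gives the e-process $E_t=\mathbf 1\{T\le t\}/\alpha$.

We say that $E$ has *$V$ states* if it is computed as follows. There are disjoint finite sets $\mathcal V_0=\{v_0\},\mathcal V_1,\dots,\mathcal V_n$ with $V=\sum_{t<n}|\mathcal V_t|$. A measurable rule sends a state $v\in\mathcal V_t$ and a draw $x$ to a state $v\cdot x\in\mathcal V_{t+1}$. The value $E_t$ is a function of the current state $v_t$. A procedure with $B$ bits of memory has $V\le n2^B$. On $k$ letters we may always use the histories as states, so that $V<k^n$.

## 4 SIMULATING AN E-PROCESS WITH FEW BETTORS

**Theorem 2 (Simulation).** *Let $H$ be a set of laws on a measurable space, with $\mathrm{KL}(Q\|\mu_0)\le D$ for some law $\mu_0$ and all $Q\in H$. Let $E$ be an e-process for $H$ with horizon $n$ and $V$ states. For $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$, there is a min-test for $H$ with convex cells such that, on every data sequence,*
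$$\min_{j\le M}K^j_t\ \ge\ \frac{\min\{E_t,1/\alpha\}}{1+\varepsilon}\qquad(0\le t\le n),\tag{1}$$
*and*
$$\log M\le\frac{48\,nD\log(2V+1)}{\alpha\varepsilon^2}.\tag{2}$$
*On $k$ letters, for every null and every e-process with horizon $n$, (1) can be achieved with*
$$\log M\le\min\Big\{\frac{96\,n^2\log^2k}{\alpha\varepsilon^2},\ \ k\log\Big(1+\frac{6n}{\alpha\varepsilon}\Big)\Big\}.\tag{3}$$

Applied to a level-$\alpha$ stopping rule $T$, (1) gives $T_{(1+\varepsilon)\alpha}\le T$ whenever $T\le n$. No power is lost against any alternative, and no extra draw is taken.

**Cells.** Set
$$\eta=\varepsilon/8,\qquad \delta=\alpha\varepsilon/(6n),\qquad z(v)=\min\{\alpha E(v),1\}.$$
For a reference law $\mu$, let $f_\mu$ be the value of optimally stopping the reward $z$ under $\mu$. Thus $f_\mu=z$ on $\mathcal V_n$, and at earlier states
$$g_\mu(v)=\mathbb E_\mu f_\mu(v\cdot X),\qquad f_\mu(v)=\max\{z(v),g_\mu(v)\}.$$
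Both functions take values in $[0,1]$. The increment $\Delta_{\mu,v}(x)=f_\mu(v\cdot x)-g_\mu(v)$ lies in $[-1,1]$ and has mean zero under $\mu$. Define
$$\mathcal C_\mu=\big\{P:\ |\mathbb E_P\Delta_{\mu,v}|\le\eta\,\mathbb E_P\Delta_{\mu,v}^2+\delta\ \text{ for every nonterminal }v\big\}.\tag{4}$$
This set is cut out by $2V$ linear inequalities in $P$, so it is convex.

**Lemma 3 (One bettor per cell).** *If $\mathcal C_\mu$ meets $H$, there is a bettor valid on $\mathcal C_\mu$ with $K_t\ge\min\{E_t,1/\alpha\}/(1+\varepsilon)$ for all $t\le n$.*

*Proof.* We drop the subscript $\mu$. Let $\psi(a)=a-\eta a^2$ and $\chi(a)=a+2\eta a^2$. Fix $P\in\mathcal C_\mu$ and a nonterminal state $v$. Write $g=g(v)$ and $\Delta=\Delta_v$. Since $0\le1-2\eta g\le1$ and $1\le1+4\eta g\le2$, (4) gives
$$\mathbb E_P\psi(f(v\cdot X))=\psi(g)+(1-2\eta g)\mathbb E_P\Delta-\eta\,\mathbb E_P\Delta^2\le\psi(g)+\delta,\tag{5}$$
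$$\mathbb E_P\chi(f(v\cdot X))=\chi(g)+(1+4\eta g)\mathbb E_P\Delta+2\eta\,\mathbb E_P\Delta^2\ge\chi(g)-2\delta.\tag{6}$$

Put $L_t=\psi(f(v_t))+(n-t)\delta$. This is positive for $t<n$. As $\psi$ is increasing on $[0,1]$ and $g\le f(v)$, (5) shows that the bounded witness $L_t/L_{t-1}-1$ has nonpositive mean on $\mathcal C_\mu$ after every history. So $K_t=L_t/L_0$, kept constant after time $n$, is a valid bettor. Moreover $L_t\ge(1-\eta)z(v_t)$.

It remains to bound $L_0$. Take $Q\in\mathcal C_\mu\cap H$, and let $\tau\le n$ be the first time at which $f(v_t)=z(v_t)$. Before $\tau$ we have $f(v_t)=g(v_t)$. By (6), $\chi(f(v_{t\wedge\tau}))+2\delta(t\wedge\tau)$ is a submartingale under $Q$. Hence
$$f(v_0)\le\chi(f(v_0))\le\mathbb E_Q\chi(z(v_\tau))+2n\delta\le(1+2\eta)\alpha+2n\delta,$$
where the last step uses $\chi(z)\le(1+2\eta)z$ and $\mathbb E_QE_\tau\le1$. Therefore
$$L_0\le(1+2\eta)\alpha+3n\delta=(1+3\varepsilon/4)\alpha\le(1+\varepsilon)(1-\eta)\alpha.$$
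Thus $K_t\ge z(v_t)/\{(1+\varepsilon)\alpha\}$, as claimed. □

**Corrections.** A *correction* of $\mu$ is specified by a nonterminal state $v$ and a sign $\sigma\in\{-1,1\}$. It replaces $\mu$ by
$$\mathrm d\mu'=(1+\sigma\eta\Delta_{\mu,v})\,\mathrm d\mu.$$
This is a probability law equivalent to $\mu$, because $\Delta_{\mu,v}$ is centered and $\eta\le1/8$.

**Lemma 4 (Few corrections suffice).** *If $\mathrm{KL}(Q\|\mu_0)\le D$, then $Q\in\mathcal C_\mu$ for some $\mu$ obtained from $\mu_0$ by at most $R=\lfloor D/(\eta\delta)\rfloor$ corrections.*

*Proof.* If $Q\notin\mathcal C_\mu$, there are $v$ and $\sigma$ with $\sigma\mathbb E_Q\Delta>\eta\,\mathbb E_Q\Delta^2+\delta$, where $\Delta=\Delta_{\mu,v}$. Apply this correction. Since $\log(1+a)\ge a-a^2$ for $a\ge-1/2$,
$$\mathrm{KL}(Q\|\mu)-\mathrm{KL}(Q\|\mu')=\mathbb E_Q\log(1+\sigma\eta\Delta)\ge\eta\big(\sigma\mathbb E_Q\Delta-\eta\,\mathbb E_Q\Delta^2\big)>\eta\delta.$$
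The divergence starts at most $D$ and stays nonnegative, so this can happen at most $R$ times. □

*Proof of Theorem 2.* A list of pairs $(v,\sigma)$ determines the corrected law, with no further reference to $Q$. There are at most $(2V+1)^R$ lists of length at most $R$. Keep those whose cell meets $H$. These cells cover $H$ by Lemma 4, and Lemma 3 gives (1). Since $\eta\delta=\alpha\varepsilon^2/(48n)$, (2) follows.

On $k$ letters, take $\mu_0$ uniform. Then we may take $D=\log k$, and $2V+1\le k^{2n}$. This gives the first bound in (3).

For the second, the range of $\Delta_{\mu,v}$ has length at most one, so $|\mathbb E_P\Delta_{\mu,v}|\le\mathrm{TV}(P,\mu)$. Thus $\mathcal C_\mu$ contains the total-variation ball of radius $\delta$ about $\mu$. By comparing volumes of $\ell_1$ balls, $(1+1/\delta)^k$ such balls cover the simplex. Apply Lemma 3 to the corresponding cells that meet $H$. □

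## 5 A MATCHING LOWER BOUND

The next result shows that the first bound in (3) has the right exponent. The parameter $m$ controls the memory of the hard test.

**Theorem 5 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $0<\alpha\le1/100$, $0<\varepsilon\le1$ and $1\le m\le n/2$, and suppose that*
$$\kappa:=\frac{\alpha k}{nm}\ge C\varepsilon^{-16}.$$
*Then there are a finite set $H$ of full-support laws on $k$ letters and a stopping rule $T$ with at most $n(k^m+2)$ states such that:*

*(a) $\mathbb P_Q(T\le n)\le\alpha$ for every $Q\in H$;*

*(b) $\mathbb P_P(T\le n)>(1+\varepsilon)\alpha$ whenever $P$ is the midpoint of two distinct laws in $H$;*

*(c) $\displaystyle\log|H|\ge c\,\frac{nm\log^2\kappa}{\alpha\varepsilon^2}$.*

By Proposition 1, a min-test with fewer than $|H|$ bettors has power at most its level against some midpoint, however long it runs. By (b), it cannot satisfy (1) for $E_t=\mathbf 1\{T\le t\}/\alpha$.

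For this rule $\log(2V+1)\le4m\log k$, so (2) gives $\log M\le192\,nm\log^2k/(\alpha\varepsilon^2)$. The two bounds therefore agree up to a constant factor whenever $\kappa\ge k^\xi$ for a fixed $\xi>0$. Taking $m=\lfloor n/2\rfloor$ matches (3).

The construction uses the following fact, proved in § A.

**Sign-matrix lemma.** *There is an absolute constant $q_0$ such that the following holds. Let $\gamma\in(0,1)$, $q\ge\max\{q_0,\gamma^{-16}\}$ and $s=\lfloor\log q/(8\gamma^2)\rfloor$. For any set of at most $q$ rows, there is a matrix $G$ with $q$ columns and entries $\pm1$ with this property: every set $S$ of $s$ rows admits a law $\nu_S$ on the columns satisfying*
$$\big|\mathbb E_{y\sim\nu_S}G(x,y)+\gamma\mathbf 1\{x\in S\}\big|\le\gamma/100\quad\text{for every row }x.\tag{7}$$

*Proof of Theorem 5.* Set $\ell=n-m$ and
$$d=\Big\lfloor\frac{m\ell}{100\alpha}\Big\rfloor,\quad q=\Big\lfloor\frac{k-1}{2d}\Big\rfloor,\quad\gamma=\frac{4\varepsilon}{1+4\varepsilon},\quad s=\Big\lfloor\frac{\log q}{8\gamma^2}\Big\rfloor,\quad b=\lfloor q/s\rfloor.$$
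Then $d\ge nm/(400\alpha)$, $q\ge\kappa$, and $4\varepsilon/5\le\gamma\le\min\{4\varepsilon,4/5\}$. For $C$ large enough, the lemma applies with row set $[s]\times[b]$. We also have $s\ge\log q/(256\varepsilon^2)$ and $b\ge\max\{256,\sqrt q\}$.

**The laws.** The alphabet has $d$ blocks, each with its own copy of the rows and the columns. The remaining letters, of which there is at least one, are blanks. A word $\theta\in[b]^{d\times s}$ selects the row set $S_i^\theta=\{(h,\theta_{ih}):h\in[s]\}$ in block $i$.

Under $Q_\theta$, a draw is a fixed blank with probability $\omega$, to be chosen below. Otherwise we pick a uniform block $i$. With equal probabilities, we then output a uniform row from $S_i^\theta$ or a column with law $\nu_{S_i^\theta}$.

Let $\mathrm{agr}(\theta,\theta')$ be the fraction of coordinates on which two words agree. At most $2^{ds}b^{3ds/4}$ words have agreement above $1/4$ with a given word. Greedy selection therefore gives a set $\Theta$ with pairwise agreements at most $1/4$ and
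$$|\Theta|\ge(b^{1/4}/2)^{ds}\ge b^{ds/8}.$$
The bounds on $d$, $s$ and $b$ give (c) for $H=\{Q_\theta:\theta\in\Theta\}$.

**The rule.** Store the first $m$ letters. Among the next $\ell$ draws, wait for the first column $y$ whose block contains a stored row. Let $x$ be the earliest such row. Reject at that time if $G(x,y)=1$. In all other cases, never reject. The state is the stored prefix or one of two verdicts, which gives the stated count.

The *label* of a letter records its block and whether it is a row, a column or a blank. Labels have the same law under every $Q_\theta$ and under their mixtures. They determine whether a pair $(x,y)$ is selected. Let $\pi(\omega)$ be the probability that one is.

To bound $\pi(0)$, let $N$ count the pairs consisting of a stored row and a later column in the same block. Its mean is $\lambda=m\ell/(4d)\ge25\alpha$. Splitting the second moment according to shared indices gives
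$$\mathbb EN^2\le\lambda+\lambda\,\frac{m+\ell-2}{2d}+\lambda^2\le\lambda+3\lambda^2.$$
By Cauchy–Schwarz, $\pi(0)\ge\lambda/(1+3\lambda)\ge25\alpha/(1+75\alpha)>14\alpha$. Also $\pi(1)=0$, and $\pi$ is continuous. We can therefore choose $\omega$ so that
$$\pi(\omega)=\frac{2\alpha}{1-0.98\gamma},$$
since the right side is below $10\alpha$.

**Rejection probabilities.** Given the labels, the draws are independent. By symmetry, the selected block is uniform. Hence, for any mixture $P$ of the $Q_\theta$,
$$\mathbb P_P(T\le n)=\tfrac12\pi(\omega)\{1+\mathrm{bias}(P)\}.$$
Here $\mathrm{bias}(P)$ is the mean of $G(x,y)$ for an independent row and column drawn from $P$ within one uniform block.

If the row comes from $Q_\theta$ and the column from $Q_{\theta'}$, then (7) puts this mean within $\gamma/100$ of $-\gamma\,\mathrm{agr}(\theta,\theta')$. For $P=Q_\theta$, the bias is thus at most $-0.99\gamma$, so $\mathbb P_P(T\le n)<\alpha$.

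For the midpoint of $Q_\theta$ and $Q_{\theta'}$, we average over the four ordered pairs of words. The bias is at least $-\gamma(1/2+1/8)-\gamma/100=-0.635\gamma$. Therefore
$$\mathbb P_P(T\le n)\ge\alpha\,\frac{1-0.635\gamma}{1-0.98\gamma}=\alpha\,\frac{1+1.46\varepsilon}{1+0.08\varepsilon}>(1+\varepsilon)\alpha.$$

These finitely many inequalities are strict. They survive when every $Q_\theta$ is mixed with the same small multiple of the uniform law, which gives full support. □

## 6 TESTING PROBLEMS

So far we have reproduced a given test. We now ask only for a min-test that solves the same problem. Call a null $H$ and an alternative $A$ *$n$-testable* if some test $\varphi$ on $n$ draws rejects with probability at most $1/10$ on $H$ and at least $9/10$ on $A$.

**Theorem 6 (Number of bettors for a testing problem).** *Consider laws on $k$ letters.*

*(a) Every $n$-testable pair has a min-test with*
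$$\log M\le\min\{960\,n^2\log^2k,\ k\log(1+60n)\}$$
*and the following property. For all $\alpha,\beta\in(0,1)$ and $P\in A$, with probability at least $1-\beta$ we have $T_\alpha\le n\lceil23\log(1/(\alpha\beta))\rceil$.*

*(b) Let $n,k\ge C$, and suppose that $k\ge Cn^2$ or $k\le n^2/C$. Some $n$-testable pair has the following property. Every min-test with*
$$\log M<\begin{cases}c\,n^2\log^2(k/n^2),&k\ge Cn^2,\\ c\,k\log(n/\sqrt k),&k\le n^2/C,\end{cases}$$
*has $\mathbb P_P(T_\alpha<\infty)\le\alpha$ for some $P\in A$.*

Fix $\xi>0$ and take $n,k$ large. If $k\ge n^{2+\xi}$ or $k\le n^{2-\xi}$, both bounds have order $\min\{n^2\log^2k,\ k\log n\}$, with constants depending on $\xi$. A net is thus optimal in the exponent well below $k=n^2$, and far from optimal well above it.

*Proof.* (a) Apply Theorem 2 at level $1/10$ and $\varepsilon=1$, with $E_t=0$ for $t<n$ and $E_n=10\varphi$. Every resulting bettor has $K_n^j\ge5\varphi$.

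Split the stream into stretches of $n$ draws. In each stretch, bettor $j$ invests half its capital in a fresh copy of $K^j$. Its capital is multiplied by at least $3$ if $\varphi$ rejects on that stretch, and by at least $1/2$ otherwise.

Take $r=\lceil23\log(1/(\alpha\beta))\rceil$ stretches. By Hoeffding's inequality, $\varphi$ rejects on at least $3r/4$ of them, except with probability $e^{-0.045r}\le\beta$. On that event every bettor has capital at least $(27/2)^{r/4}\ge1/\alpha$. The event is the same for all bettors, so no union bound is needed.

(b) Suppose $k\ge Cn^2$. Put $r_0=50{,}000$ and $n'=\lfloor n/r_0\rfloor$. Apply Theorem 5 with horizon $n'$, $m=\lfloor n'/2\rfloor$, level $1/100$ and $\varepsilon=1$. Then $\kappa\ge k/n^2$. Let $A$ be the set of midpoints.

Run the rule on $r_0$ disjoint stretches, and reject if it rejects on more than $1.5\%$ of them. By Hoeffding's inequality, both errors are at most $e^{-2.5}<1/10$. So the pair is $n$-testable, and Proposition 1 applies. The case $k\le n^2/C$ is proved in § B. □

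**Convex covers characterize sample complexity.** Let $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Cover $H$ by $M$ convex sets and $A$ by $M$ convex sets. Let $h_0^2$ be the infimum of $h^2$ between a law in the first cover and a law in the second. Define $W(H,A)$ as the infimum of $\log(2M)/h_0^2$ over all such covers.

**Corollary 7.** *For nonempty $H,A$ on $k$ letters, suppose that $n$ is the least sample size at which the pair is testable. Then*
$$n/5\le W(H,A)\le Cn^3\log^2k.$$

*Proof.* Apply Theorem 2 to $H$ and $10\varphi$ as above, and to $A$ and $10(1-\varphi)$. Since $K_n^j\ge5\varphi$, laws in the first cover have rejection probability at most $1/5$. Likewise, laws in the second have rejection probability at least $4/5$.

For $Q$ in the first cover and $P$ in the second, $\mathrm{TV}(P^n,Q^n)\ge3/5$. Hence $(1-h^2(P,Q))^n\le\sqrt{1-(3/5)^2}=4/5$, which gives $h_0^2\ge1/(5n)$. The upper bound follows from (3).

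The lower bound is the classical argument. Two convex sets at squared Hellinger distance at least $h_0^2$ admit a test on $N$ draws with both errors at most $e^{-Nh_0^2}$ (Le Cam, 1973; Birgé, 1984). Accept $H$ if one of its cells wins against every cell of $A$. Each error is at most $Me^{-Nh_0^2}$. Therefore $n\le\lceil\log(10M)/h_0^2\rceil\le5\log(2M)/h_0^2$. □

## 7 CONCLUSION

On a finite alphabet and up to a finite horizon, the min-test is a universal form of sequential test. It reproduces any stopping rule with an arbitrarily small relative loss in level and with quasi-polynomially many bettors. On large alphabets and at levels up to $1/100$, the logarithm of the worst-case number has order
$$\frac{(\text{horizon})\times(\text{memory in bits})\times\log(\text{alphabet size})}{\alpha\varepsilon^2},$$
for memories ranging from that of one stored draw to that of the whole sample. For the hard nulls, additional draws cannot replace missing bettors.

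## A PROOF OF THE SIGN-MATRIX LEMMA

Choose the entries of $G$ independently and uniformly. For a set $S$ of $s$ rows, define
$$w_S(y)=\prod_{x\in S}\{1-\gamma G(x,y)\},\qquad\bar w_S(y)=\min\{w_S(y),q^{1/4}\}.$$
Both are positive. For each column $y$,
$$\mathbb Ew_S=1,\qquad\mathbb E[w_SG(x,y)]=-\gamma\mathbf 1\{x\in S\},\qquad\mathbb Ew_S^2=(1+\gamma^2)^s\le q^{1/8}.$$
Truncation changes each of the first two expectations by at most $\mathbb Ew_S^2/q^{1/4}\le q^{-1/8}$.

The columns are independent. By Hoeffding's inequality, the average over $y$ of $\bar w_S(y)$, or of $\bar w_S(y)G(x,y)$, is within $q^{-1/8}$ of its mean except with probability $2\exp(-q^{1/4}/2)$. There are at most $(q+1)q^s$ such averages, and $s\le q^{1/8}\log q$. For $q_0$ large enough, some $G$ therefore satisfies all these bounds. For this $G$,
$$\frac1q\sum_y\bar w_S(y)=1+e_0,\qquad\frac1q\sum_y\bar w_S(y)G(x,y)=-\gamma\mathbf 1\{x\in S\}+e_x,$$
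with $|e_0|,|e_x|\le2q^{-1/8}$.

Take $\nu_S$ proportional to $\bar w_S$. The left side of (7) is at most
$$\frac{|e_x|+\gamma|e_0|}{1+e_0}\le8q^{-1/8}\le8\gamma q^{-1/16}\le\gamma/100,$$
again for $q_0$ large enough. □

## B THE LOWER BOUND FOR SMALL ALPHABETS

We prove Theorem 6(b) for $C\le k\le n^2/C$. Let $d=\lfloor k/2\rfloor\ge16$. For $\theta\in[0,1/2]^d$, put
$$P_\theta(i,\sigma)=\frac{1+\sigma\theta_i}{2d},\qquad i\in[d],\ \sigma\in\{-1,1\}.$$
These laws have a common support and are affine in $\theta$.

Let $U$ be the average of the kernel $d\,\mathbf 1\{i=i'\}\sigma\sigma'$ over all pairs of distinct draws. The kernel has mean $\|\theta\|_2^2/d$ and second moment $d$. Its conditional mean given one draw is $\sigma\theta_i\in[-1,1]$. The variance formula for a U-statistic gives
$$\mathrm{Var}(U)\le\frac{4(n-2)+2d}{n(n-1)}\le4\zeta,\qquad\text{where }\zeta=\frac1n+\frac d{n^2}\le\frac{2\sqrt k}n.$$

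Set $J=\lfloor\zeta^{-1/4}/21\rfloor$. For $C$ large enough, $J\ge256$ and $\log J\ge c\log(n/\sqrt k)$. Consider the grid $\{1/(2J),\dots,J/(2J)\}^d$. Greedy selection gives at least $(\sqrt J/2)^d\ge J^{3d/8}$ grid points that differ pairwise in at least $d/2$ coordinates.

The squared norm takes at most $dJ^2\le J^{d/4}$ values on the grid. So at least $J^{d/8}$ of the selected points share a value $\|\theta\|_2^2/d=t_0$. Let $H$ consist of their laws, and let $A$ consist of the pairwise midpoints. By the parallelogram identity, each midpoint satisfies
$$\frac1d\Big\|\frac{\theta+\theta'}2\Big\|_2^2=t_0-\frac{\|\theta-\theta'\|_2^2}{4d}\le t_0-\frac1{32J^2}.$$

Reject when $U<t_0-1/(64J^2)$. By Chebyshev's inequality, both errors are at most $4\zeta(64J^2)^2\le1/10$. The pair is thus $n$-testable, and $\log|H|\ge(d/8)\log J\ge c\,k\log(n/\sqrt k)$. Proposition 1 completes the proof. □

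## C LIMITATIONS

The bounds are worst-case statements, and the general construction is too large to run at practical parameter values. Structured nulls can need far fewer bettors, as the multiclass example shows.

The lower bounds concern covers fixed in advance and bets placed on single draws. They do not cover randomized covers or betting on blocks. The hard nulls are nonconvex, and we do not determine how many bettors a convex null needs to match a given test. The exponent $16$ in Theorem 5 is not optimized. For $k$ near $n^2$, we do not determine the exact order of $\log M$ in Theorem 6.
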